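\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\CMS}{\mathrm{CMS}}
\newcommand{\GMS}{\mathrm{GMS}}
\newcommand{\RP}{\mathrm{RP}}

\title{\textbf{Size Distortion under Constrained Moment Selection:\\ Sharp Bounds for the Quasi-Likelihood-Ratio Test\\ in the Normal Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained moment selection (CMS), due to Tabri and Walker, discards moment inequalities on the basis of an estimator that imposes the null hypothesis. Their simulations suggest that it over-rejects less than generalized moment selection (GMS). We determine how far this improvement goes for the quasi-likelihood-ratio statistic in the normal model with known covariance, a fixed number $J\ge2$ of inequalities, and level $\alpha\le0.1$. Let $\kappa\ge1$ be the selection threshold and $Q$ the normal tail function. In the worst case over null means and nonsingular correlation matrices, CMS over-rejects by an amount of exact order $\alpha Q(\kappa)$. GMS over-rejects by at least $Q(\kappa)$ whenever $Q(\kappa)\le\alpha$. Among selection rules that, with independent moments, detect a slackness of $\kappa$ in half of the samples where it matters, none improves on the order $\alpha Q(\kappa)$. If the determinant of the correlation matrix is bounded away from zero, their smallest possible worst-case distortion is $(J+o(1))\alpha Q(\kappa)$ as $\alpha\to0$ and $\kappa\to\infty$, and CMS attains it. Under the same condition, CMS is worse than GMS when $\alpha$ is fixed, $J$ is large and $\kappa\to\infty$. The bounds under this condition carry over to the empirical likelihood procedure with i.i.d.\ data, $2+\delta$ moments and normal critical values, provided that $\alpha$ is fixed and $\kappa_n^2=o(\ln n)$.
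\end{abstract}

\section{Introduction}

Many economic models restrict a parameter $\theta$ only through inequalities $E(g_j(W_i,\theta))\ge0$, $j=1,\dots,J$. Confidence sets are then obtained by testing these inequalities at each $\theta$. In large samples this reduces to observing $X\sim N(\mu,\Omega)$, where $\Omega$ is a known correlation matrix, and testing
\begin{equation}\label{eq:problem}
H_0:\mu\in\R^J_+\quad\text{versus}\quad H_1:\mu\notin\R^J_+ .
\end{equation}
The least favorable critical value treats all inequalities as binding. The generalized moment selection (GMS) procedure of \citet{AS} gains power by omitting inequality $j$ from the critical value when $X_j$ exceeds a threshold $\kappa$. Binding inequalities are sometimes omitted by mistake, so the size exceeds the nominal level $\alpha$ at every finite $\kappa$.

\citet{TW} propose to compare $\kappa$ with a constrained empirical likelihood estimator of the moments instead. They call this constrained moment selection (CMS). They study its first-order properties and its local power. They also find in simulations that it controls size better than GMS, and they note that they have no theoretical result to this effect. First-order asymptotics cannot supply one, because both distortions vanish as $\kappa\to\infty$.

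This paper determines how much size distortion the constraints remove, and whether another selection rule could remove more. We work with the quasi-likelihood-ratio (QLR) statistic in problem \eqref{eq:problem}, with $J\ge2$ fixed, $\alpha\le0.1$ and $\kappa\ge1$. Write $Q=1-\Phi$ and $z=Q^{-1}(\alpha)$. Uniformly over null means and nonsingular correlation matrices, the size of CMS is at most $\alpha(1+C_JQ(\kappa))$, where $C_J$ depends only on $J$. For two inequalities the best constant is $C_2=2$. In contrast, the worst-case size of GMS is at least $\alpha+Q(\kappa)$ whenever $\kappa\ge z$. Imposing the constraints thus turns an additive error into a relative one.

We complement this with a lower bound. Suppose that the moments are independent and that one of them is slack by $\kappa$. GMS and CMS then recover at least half of the rejections that hinge on discarding it. Every selection rule with this property over-rejects by at least a constant multiple of $\alpha Q(\kappa)$. When $\det\Omega$ is bounded away from zero, as \citet{TW} assume, the upper and lower bounds are both $(J+o(1))\alpha Q(\kappa)$ as $\alpha\to0$ and $\kappa\to\infty$. In this sense CMS cannot be improved, even in the leading constant.

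Two examples mark the limits of the improvement. Under the determinant condition, CMS has a larger worst-case distortion than GMS when $\alpha$ is fixed, $J$ is large and $\kappa\to\infty$. And the relative error bound fails for the modified method of moments (MMM) statistic. Finally, we transfer the bounds under the determinant condition to the empirical likelihood procedure with non-normal data, for fixed $\alpha$ and $\kappa_n^2=o(\ln n)$.

The uniform results of \citet{AS} and \citet{TW} show that the distortion vanishes at a fixed level, but give no rate. \citet{Bugni} obtains rates for the error in coverage probability at a fixed distribution. \citet{AB} correct the size of GMS numerically, relying on a conjecture about the least favorable means. \citet{RSW}, following \citet{BB}, subtract the error probability of a first step from the level. To our knowledge, the exact joint order of the uniform distortion in $\alpha$ and $\kappa$ was not known for any of these threshold rules.

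Our method is closest to that of \citet{CS}, who extend work of \citet{Moh}. They partition the sample space according to the inequalities that are active at the constrained estimator, and they bound the normal probabilities of translated cones. We borrow both ideas. Their test uses a chi-square critical value that controls the rejection probability conditionally on each part of a partition. CMS has no such conditional guarantee, so probability must be traded between the parts. The difficulty lies in means of intermediate size, which are neither reliably retained nor reliably inactive. A union bound that splits the means at $\kappa/2$ gives only $Q(\kappa/2)$. We show that the errors caused by intermediate means are offset by the conservativeness that the same means induce, however close $\Omega$ is to singularity.

Section~2 defines the procedures, Section~3 states the results, Section~4 evaluates them at common thresholds, and Section~5 concludes. Proofs are in the Appendix. Throughout, $\J=\{1,\dots,J\}$, $e_j$ is the $j$th unit vector, $|\cdot|$ denotes Euclidean norm or cardinality, and $\chi_k$ is the square root of a chi-square variable with $k$ degrees of freedom.

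\section{Setup}

\subsection{Normal Model and Test Statistic}

We assume throughout that $J\ge2$ and $0<\alpha\le0.1$, so that $z=Q^{-1}(\alpha)>1.28$. Let $\Psi_0$ be the set of nonsingular $J\times J$ correlation matrices. For $\varepsilon\in(0,1)$, let $\Psi_\varepsilon=\{\Omega\in\Psi_0:\det\Omega\ge\varepsilon\}$. Given $X\sim N(\mu,\Omega)$, define $T\ge0$ by
\[
T^2=\min_{y\in\R^J_+}(X-y)^\top\Omega^{-1}(X-y),
\]
and let $Y$ be the minimizer. Thus $T^2$ is the QLR statistic and $Y$ is the constrained estimator of $\mu$.

For a nonempty $S\subseteq\J$, let $c_S$ be the $1-\alpha$ quantile of the statistic $T$ computed from an $N(0,\Omega_{SS})$ vector, and let $c_\emptyset=0$. Then $c_{\{j\}}=z$, and $c_S$ increases with $S$.

\subsection{Selection Procedures}

A \emph{selection test} chooses a set $\hat S\subseteq\J$ from the data and rejects when $T>c_{\hat S}$. Every such test rejects when $T>c_\J$. For a threshold $\kappa\ge0$, the two rules of interest are
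\[
\hat S_{\GMS}=\{j:X_j\le\kappa\},\qquad \hat S_{\CMS}=\{j:Y_j\le\kappa\}.
\]
These are the normal-model versions of GMS and CMS with the moment selection $t$-test; Theorem~\ref{thm:EL} makes the correspondence precise. Let $\RP_{\CMS}(\mu,\Omega)$ be the rejection probability of CMS. For $\varepsilon\in[0,1)$, its \emph{size distortion} is
\[
\Ex^\varepsilon_{\CMS}(\alpha,\kappa)=\sup_{\mu\in\R^J_+,\ \Omega\in\Psi_\varepsilon}\RP_{\CMS}(\mu,\Omega)-\alpha .
\]
We define $\RP_{\GMS}$ and $\Ex^\varepsilon_{\GMS}$ in the same way.

\section{Main Results}

\subsection{Size of CMS Tests}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item There is a constant $C_J$, depending only on $J$, such that for all $\alpha\le0.1$ and $\kappa\ge0$,
\[
\Ex^0_{\CMS}(\alpha,\kappa)\le C_J\,\alpha\,Q(\kappa).
\]
For $\kappa$ above a number $\kappa_0$ that depends only on $J$, the constant can be taken to be $J2^{J+1}$.
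\item For $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $J$ and $\varepsilon$, such that for all $\alpha\le0.1$ and $\kappa\ge1$,
\[
\Ex^\varepsilon_{\CMS}(\alpha,\kappa)\le\Big(J+\frac Cz+\frac C\kappa\Big)\alpha\,Q(\kappa).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

By part 1, the ratio of size to nominal level tends to one as $\kappa\to\infty$, uniformly over $\alpha\le0.1$. This matters when tests are run at very small levels, as in multiple testing. For two inequalities the bound is explicit at every threshold.

\begin{theorem}\label{thm:two}
If $J=2$, then $\Ex^0_{\CMS}(\alpha,\kappa)\le2\alpha Q(\kappa)$ for all $\alpha\le0.1$ and $\kappa\ge0$. For each $\kappa$, the ratio of the two sides tends to one as $\alpha\to0$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:two}. \end{proof}

Hence, for $J=2$, CMS run at the nominal level $\alpha/(1+2Q(\kappa))$ has size at most $\alpha$ in the normal model.

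\subsection{A Lower Bound for All Selection Rules}

A rule that never discards anything has no distortion, so a lower bound must require some ability to detect slackness. We require it only at $\Omega=I_J$. There, let $c^+=c_\J$, and let $c^-$ be the common value of the $c_{\J\setminus\{j\}}$. The event
\[
W_j=\{X_j>0,\ c^-<T\le c^+\}
\]
consists of the samples in which inequality $j$ is satisfied and discarding it changes the decision.

\begin{definition}
A possibly randomized test \emph{resolves slackness $\kappa$} if, for every $j$, its rejection probability given $W_j$ is at least $1/2$ when $X\sim N(\kappa e_j,I_J)$.
\end{definition}

GMS and CMS coincide at $\Omega=I_J$. With threshold $\kappa$ they resolve slackness $\kappa$, because they reject on $W_j\cap\{X_j>\kappa\}$.

\begin{theorem}\label{thm:lower}
There is a constant $C$, depending only on $J$, with the following property. Let $\alpha\le0.1$ and $\kappa\ge1$. Suppose that a test rejects whenever $T>c_\J$ and resolves slackness $\kappa$. Then its rejection probability at $(\mu,\Omega)=(0,I_J)$ is at least
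\[
\alpha+\max\Big\{\frac1C,\ J-\frac Cz-\frac C\kappa\Big\}\,\alpha\,Q(\kappa).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\Ex^0_{\CMS}$ has exact order $\alpha Q(\kappa)$. They also solve a minimax problem. Fix $J$ and $\varepsilon\in(0,1)$, and take the infimum below over all selection tests that resolve slackness $\kappa$. Then
\[
\inf\ \sup_{\mu\in\R^J_+,\ \Omega\in\Psi_\varepsilon}\big\{P_{\mu,\Omega}(\text{reject})-\alpha\big\}=(J+o(1))\,\alpha\,Q(\kappa)
\]
as $\alpha\to0$ and $\kappa\to\infty$ at arbitrary relative rates, and CMS attains this value. The tests of \citet{RSW} and \citet{CS} are not subject to the bound, since they can accept when the least favorable test rejects.

\subsection{Size Comparison Between CMS and GMS Tests}

GMS does not have the factor $\alpha$.

\begin{theorem}\label{thm:gms}
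Let $J\ge2$, $\alpha\le0.1$ and $\kappa\ge0$.
\begin{enumerate}
\item If $\kappa\ge z$, then $\Ex^0_{\GMS}(\alpha,\kappa)\ge Q(\kappa)$.
\item If $z\ge\sqrt2\,\kappa$, then $\alpha+\Ex^0_{\GMS}(\alpha,\kappa)\ge z\alpha/2$.
\item If $\varepsilon\in(0,1)$ and $\kappa\ge z/\sqrt{1-\varepsilon}$, then
$\Ex^\varepsilon_{\GMS}(\alpha,\kappa)\ge\alpha\,Q\big(\sqrt{\kappa^2-z^2}\big)\ge Q(\kappa)/(6z)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:gms}. \end{proof}

By part 2, the ratio of size to level is unbounded as $\alpha\to0$ for GMS, at every fixed $\kappa$. All three parts use negative correlation. A large violation of one inequality then makes another look slack, so GMS lowers its critical value in the very samples where the statistic is large. Under CMS at $\mu=0$, the statistic and the selected set are independent once the active inequalities are given.

\begin{remark}
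Simulation studies usually maximize the null rejection probability over means with entries in $\{0,\infty\}$. This can miss the distortion. Let $J=2$ and $\kappa>\bar c:=(2\ln(1/\alpha))^{1/2}$, and note that $\bar c\ge c_\J$. At $\mu=0$, a GMS rejection with $T\le c_\J$ requires $X_1+X_2>\kappa-\bar c$. So the maximum over $\{0,\infty\}^2$ tends to $\alpha$ as the correlation tends to $-1$. The proof of part 1 shows that the limit inferior at $\mu=(0,\kappa-z)$ is at least $\alpha+Q(\kappa)$.
\end{remark}

At a fixed level, the exponential growth in $J$ of the constant in Theorem~\ref{thm:upper} cannot be avoided, and it eventually reverses the ranking.

\begin{theorem}\label{thm:reverse}
Fix $\alpha\le0.1$ and $\varepsilon\in(0,1)$. Then
\[
\limsup_{\kappa\to\infty}\frac{\Ex^\varepsilon_{\GMS}(\alpha,\kappa)}{Q(\kappa)}\le J\quad\text{for every }J\ge2,\qquad
\liminf_{\kappa\to\infty}\frac{\Ex^\varepsilon_{\CMS}(\alpha,\kappa)}{Q(\kappa)}\ge e^{J/20}\quad\text{for all large }J.
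\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:reverse}. \end{proof}

\begin{remark}
Theorem~\ref{thm:upper} fails for the MMM statistic $\sum_j\min\{X_j,0\}^2$. Let $J=2$ and $\mu=0$, and fix $\kappa$ and a correlation $\rho\in(0,1)$. Put $t=(z+\kappa+1)/\sqrt{1+\rho^2}$. Suppose that $X_1<-t$ and $\kappa<X_2-\rho X_1<\kappa+1$. Then CMS retains only the first inequality and uses the critical value $z^2$. The square root of the statistic exceeds $t\sqrt{1+\rho^2}-\kappa-1=z$. The two conditions are independent, so the rejection probability is at least a constant times $Q(t)$. This is $\alpha^{1/(1+\rho^2)+o(1)}$ as $\alpha\to0$.
\end{remark}

\subsection{The Empirical Likelihood Procedure}

Let $g_i=g(W_i,\theta)\in\R^J$, $i\le n$, be i.i.d.\ with law $F$. Fix $\varepsilon\in(0,1)$, $\delta\in(0,1]$ and $M\ge E\chi_1^{2+\delta}$. Let $\mathcal F$ be the set of laws with $Eg_i\in\R^J_+$, variances $\sigma_j^2\in(0,\infty)$, correlation matrix $\Omega_F\in\Psi_\varepsilon$, and $E|(g_{ij}-Eg_{ij})/\sigma_j|^{2+\delta}\le M$ for all $j$. For suitable constants this set contains the model of \citet{TW}. Let $\mu_{n,F}$ have entries $\sqrt n\,Eg_{ij}/\sigma_j$.

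Write $\hat g$, $\hat\Sigma$ and $\hat\sigma_j^2$ for the sample mean, covariance matrix and variances. Let $\acute g=\sum_ip_ig_i$, where the probabilities $p_i$ maximize $\sum_i\ln p_i$ subject to $\sum_ip_ig_i\in\R_+^J$. The feasible tests compute $T$ from $(\sqrt n\hat g,\hat\Sigma)$ and compute $c_S$ from the sample correlation matrix. GMS retains $j$ if $\sqrt n\hat g_j\le\kappa\hat\sigma_j$, and CMS retains $j$ if $\sqrt n\acute g_j\le\kappa\hat\sigma_j$. The decision is arbitrary when these quantities are undefined.

\begin{theorem}\label{thm:EL}
Fix $J\ge2$ and $\alpha\le0.1$. For either procedure, uniformly over $1\le\kappa\le(\ln n)^{1/2}$,
\[
\sup_{F\in\mathcal F}\big|P_F(\text{reject})-\RP(\mu_{n,F},\Omega_F)\big|=O(n^{-\delta/16}).
\]
Consequently, if $\kappa_n\ge1$ and $\kappa_n^2=o(\ln n)$, then
$\sup_{F\in\mathcal F}P_F(\text{reject})-\alpha=(1+o(1))\,\Ex^\varepsilon(\alpha,\kappa_n)$.
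\end{theorem}
\begin{proof} See Appendix~\ref{app:EL}. \end{proof}

For the common choice $\kappa_n=(2\ln\ln n)^{1/2}$, both distortions therefore have exact order $(\ln n)^{-1}(\ln\ln n)^{-1/2}$. The constraints change the dependence on $\alpha$ and $J$, but not the rate in $n$. The second statement of the theorem does not cover $\kappa_n=(\ln n)^{1/2}$, and we do not treat bootstrap critical values.

\section{Numerical Illustration}

Table~\ref{tab} evaluates Theorem~\ref{thm:two} and part 1 of Theorem~\ref{thm:gms} at the thresholds used by \citet{TW}. For orientation it also lists their simulated maximum null rejection probabilities. Those concern bootstrap tests with estimated covariance at the single correlation $-0.9$, so our bounds do not apply to them directly.

\begin{table}[h]
\centering
\caption{Size for $J=2$, $\alpha=0.05$ and $\kappa=(\ln n)^{1/2}$}\label{tab}
\smallskip
\begin{tabular}{cccccc}
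\toprule
& & \multicolumn{2}{c}{Normal model, worst case} & \multicolumn{2}{c}{Tabri and Walker, Table 1}\\
$n$ & $\kappa$ & CMS & GMS & CMS & GMS\\
\midrule
50 & 1.978 & $\le0.0524$ & $\ge0.0739$ & 0.053 & 0.070\\
100 & 2.146 & $\le0.0516$ & $\ge0.0659$ & 0.051 & 0.063\\
250 & 2.350 & $\le0.0510$ & $\ge0.0593$ & 0.049 & 0.052\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For the QLR statistic in the normal model with fixed $J$, selecting moments with the constrained estimator makes the size distortion proportional to the nominal level. No selection rule that resolves the same slackness achieves a smaller order. This is a statement about size; we do not claim that CMS has optimal power. The best constant in part 1 of Theorem~\ref{thm:upper} remains open for $J\ge3$. Finding it would give a closed-form size correction like the one obtained here for two inequalities.

\appendix
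\section{Outline and Notation}

Appendix~\ref{app:proofs} proves the theorems. Appendix~\ref{app:lemmas} contains four lemmas, which do not depend on the theorems. Unless stated otherwise, $C$ denotes a constant that may change between occurrences and depends only on $J$, and on $\varepsilon$ when $\Omega$ is restricted to $\Psi_\varepsilon$.

Fix $\mu\in\R_+^J$ and $\Omega\in\Psi_0$. Write $X_j=\mu_j+a_j^\top Z$, where $Z\sim N(0,I_J)$ and the $a_j$ are linearly independent unit vectors. For $S\subseteq\J$ define
\[
K_S=\{x:a_j^\top x\ge-\mu_j\ \forall j\in S\},\qquad K_S^0=\{x:a_j^\top x\ge0\ \forall j\in S\}.
\]
Let $T_S$ and $D_S$ be the distances from $Z$ to $K_S$ and $K_S^0$, and let $F_S(t)=P(D_S>t)$. Then $T=T_\J$, and $F_S(c_S)=\alpha$ if $S\ne\emptyset$. Let $V$ be the projection of $Z$ onto $K_\J$, and let $\hat A=\{j:Y_j=0\}$ be the active set. Since $0\in K_S^0\subseteq K_S$,
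\begin{equation}\label{eq:basic}
Y_j=\mu_j+a_j^\top V,\qquad T_S\le D_S,\qquad |V|^2+T^2\le|Z|^2,\qquad T=T_S\ \text{ if }\hat A\subseteq S.
\end{equation}

For a nonempty $A\subseteq\J$, let $Z^A$ be the projection of $Z$ onto the span of $\{a_j:j\in A\}$. It is independent of $Z^\perp=Z-Z^A$. Let $p_A$ be the point of this span with $a_j^\top p_A=-\mu_j$ for all $j\in A$. Put
\[
N_A=\Big\{-\sum_{j\in A}\lambda_ja_j:\lambda_j\ge0\Big\},\qquad N_A(t)=\{v\in N_A:|v|>t\},\qquad w_A=P(Z^A\in N_A).
\]
We have $|p_A|^2=\mu_A^\top\Omega_{AA}^{-1}\mu_A\ge\max_{j\in A}\mu_j^2$, and $v^\top p_A=\sum_j\lambda_j\mu_j\ge0$ for $v\in N_A$. By the Karush--Kuhn--Tucker conditions,
\begin{equation}\label{eq:face}
\hat A=A\quad\Longrightarrow\quad V=p_A+Z^\perp,\quad Z^A-p_A\in N_A,\quad T=|Z^A-p_A|.
\end{equation}

For the projection onto the cone $K_S^0$, the event that the active set is $A$ restricts only the directions of $Z^A$ and $Z^\perp$. Given this event and both directions, $D_S$ and the length of the projection are therefore independent $\chi_{|A|}$ and $\chi_{J-|A|}$ variables. We call this the \emph{conic decomposition}. It gives the classical fact that $F_S$ is a nonnegative combination of the tails of $\chi_1,\dots,\chi_{|S|}$ \citep{Kudo}.

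\section{Proofs of Theorems}\label{app:proofs}

\subsection{Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Outline.} Let $R$ be the event that CMS rejects. Step 1 defines an event $G$ that excludes only two gross errors: discarding an almost binding inequality, and activating one whose slack is almost $\kappa$ or more. Steps 2--4 show that $P(R\cap G)\le\alpha$ for large $\kappa$. Steps 5 and 6 bound $P(R\setminus G)$.

\paragraph{Step 1.} CMS retains every active inequality. So on $R$ we have $\hat A\ne\emptyset$ and $T>c_{\hat A}$. By \eqref{eq:face}, independence and Lemma~\ref{lem:face}, for every unit vector $b$ and every $x>0$,
\begin{equation}\label{eq:crude}
P(R,\ \hat A=A)\le\alpha,\qquad P(R,\ \hat A=A,\ b^\top V\ge x)\le2\alpha Q(x).
\end{equation}
In particular $P(R)\le2^J\alpha$. This settles both parts for bounded $\kappa$, after enlarging the constants.

Let $\kappa\ge3$ and $h=\kappa^{-2}$. Define the nested sets
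\[
B_0=\{j:\mu_j\le h\},\qquad B_1=\{j:\mu_j\le\kappa/2\},\qquad B_2=\{j:\mu_j\le\kappa-h\}.
\]
Write $c_i,T_i,D_i,F_i$ for the objects indexed by $B_i$, and let
\[
G=\{B_0\subseteq\hat S,\ \hat A\subseteq B_2\}.
\]
On $G$ we have $T=T_2$. Put $\eta=h^{J+2}/C\le1$ and $\zeta=Ce^{-\kappa^2/16}$, where $C=C(J)$ is large enough for the estimates below. Choose $\kappa_0(J)\ge3$ so that $\zeta\le\eta^2/8$ for $\kappa\ge\kappa_0$, and assume $\kappa\ge\kappa_0$.

\paragraph{Step 2.} Suppose that $B_0=\emptyset$. If $\max_j|a_j^\top V|<\kappa/2$, then $\hat A\subseteq B_1\subseteq\hat S$, and rejection requires $B_1\ne\emptyset$ and $T_1>c_1$. By Lemma~\ref{lem:slack} with $S=\emptyset$, this has probability at most $\alpha P(\chi_J>h)\le\alpha(1-\eta)$. By \eqref{eq:crude}, the other rejections have probability at most $\alpha\zeta$. Hence $P(R)\le\alpha$.

In Steps 3 and 4 we assume $B_0\ne\emptyset$, so that $1\le c_0\le c_1\le c_2$. Set
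\[
\ell_1=\min\{1,c_1^2-c_0^2\},\qquad \ell_2=\min\{1,c_2^2-c_1^2\}.
\]

\paragraph{Step 3.} We show that $P_1:=P(R\cap G,\ T>c_1)\le\alpha(1-\eta^2\ell_1/8)$.

Let $E$ be the event that $c_1^2<D_1^2\le c_1^2+\ell_2h^2/2$ and that the projection of $Z$ onto $K^0_{B_1}$ has length at most $h/2$. By the conic decomposition and Lemma~\ref{lem:tails}(i),
\[
P(E)\ge P(\chi_J\le h/2)\,\alpha\,\big(1-e^{-\ell_2h^2/C}\big)\ge\alpha\eta\ell_2 .
\]
On $E$ we have $|Z|^2\le c_1^2+h^2$. If also $T>c_1$, then $|V|<h$ by \eqref{eq:basic}. It follows that $\hat A\subseteq B_1$ and $B_2\subseteq\hat S$. Hence $T=T_1\le D_1\le c_2\le c_{\hat S}$, and the test accepts. Since $E$ is a subset of $\{D_1>c_1\}$, which has probability $\alpha$,
\[
P_1\le\alpha-\alpha\eta\ell_2+P(R\cap G,\ D_1\le c_1<T).
\]

The last term is at most $\alpha\zeta\ell_2$. To see this, suppose first that $\ell_2<1$. Lemma~\ref{lem:tails}(i) gives
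\begin{equation}\label{eq:F2}
\alpha\le F_2(c_1)\le\alpha e^{\ell_2}\le\alpha(1+2\ell_2).
\end{equation}
Lemma~\ref{lem:slack} with $(S,S',m)=(B_1,B_2,\kappa/2)$ then bounds the term by $2\alpha\ell_2P(\chi_J>\kappa/2)$. Suppose next that $\ell_2=1$. The inequality $T>D_1\ge T_1$ forces some $j\notin B_1$ to be active. Then $-a_j^\top V>\kappa/2$, and \eqref{eq:crude} applies. In both cases we obtain
\begin{equation}\label{eq:P1}
P_1\le\alpha(1-\eta\ell_2/2).
\end{equation}

If $\ell_2\ge\eta\ell_1/4$, then \eqref{eq:P1} proves the claim. Otherwise $\ell_2<1$, so \eqref{eq:F2} holds. Lemma~\ref{lem:tails}(i) also gives $F_0(c_1)\le\alpha e^{-\ell_1/C}$. By Lemma~\ref{lem:slack} with $(S,S',m)=(B_0,B_2,h)$,
\begin{align*}
P_1\le P(T_2>c_1)&\le F_2(c_1)-P(\chi_J\le h)\big(F_2(c_1)-F_0(c_1)\big)\\
&\le\alpha(1+2\ell_2-\eta\ell_1)\le\alpha(1-\eta\ell_1/2).
\end{align*}
This proves the claim in the remaining case.

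\paragraph{Step 4.} We show that $P(R\cap G,\ T\le c_1)\le\alpha\zeta\ell_1$. On this event $c_{\hat S}<c_1$. So some $j\in B_1$ is discarded, and $|V|>\kappa/2$. If moreover $\hat A=A$, then $t<T\le c_1$, where $t=\max\{c_0,c_A\}$.

Fix $A$ with $t<c_1$. By Lemma~\ref{lem:face}(i), $P(Z^A\in N_A(t))\le F_A(c_A)=\alpha$. By Lemma~\ref{lem:tails}(i), at most a fraction $1-e^{-(c_1^2-t^2)}\le\ell_1$ of this probability lies outside $N_A(c_1)$. Thus \eqref{eq:face} and Lemma~\ref{lem:face}(i) bound the contribution of $A$ by
\[
\alpha\ell_1\,e^{-|p_A|^2/2}\,P\big(|p_A|^2+|Z^\perp|^2>\kappa^2/4\big)\le\alpha\ell_1\,2^{J/2}e^{-\kappa^2/16}.
\]
The inequality is Markov's, applied to $e^{|Z^\perp|^2/4}$. Summing over $A$ proves the claim. Since $\zeta\le\eta^2/8$, Steps 2--4 give $P(R\cap G)\le\alpha$ in all cases.

\paragraph{Step 5.} Let $x=\kappa-h$. By Lemma~\ref{lem:tails}(i), $Q(x)\le e^{2/\kappa}Q(\kappa)\le2Q(\kappa)$. Outside $G$, either an inactive $j\in B_0$ has $a_j^\top V>x$, or an active $j\notin B_2$ has $-a_j^\top V>x$. For each $j$ at most $2^{J-1}$ active sets are relevant. By \eqref{eq:crude},
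\[
P(R\setminus G)\le J2^J\alpha Q(x)\le J2^{J+1}\alpha Q(\kappa).
\]
This proves part 1.

\paragraph{Step 6.} Now let $\Omega\in\Psi_\varepsilon$ and $B=\{j:\mu_j\le1\}$, so that $B_0\subseteq B\subseteq B_2$. We split $R\setminus G$ according to the values $A\subseteq S$ of $\hat A$ and $\hat S$. In each case $\max_j|a_j^\top V|>x$.

If $A\ne S$, Lemmas~\ref{lem:face}(ii), \ref{lem:face}(iii) and~\ref{lem:det}(i) bound the contribution by $4JF_A(c_S)Q(x)\le C\alpha Q(x)/z$. If $A=S\not\subseteq B$, Lemmas~\ref{lem:face}(iii) and~\ref{lem:det}(ii) again give the bound $C\alpha Q(x)/z$.

It remains to consider $A=S\subseteq B$. Then $|p_A|\le C$, and the failure of $G$ means that some $j\in B_0$ lies outside $A$. Suppose that $B\setminus A$ contains a second index $i$. Both $i$ and $j$ are discarded, so $(a_i+a_j)^\top Z^\perp>2(\kappa-C)$. Since $|a_i+a_j|\le2-1/C$ on $\Psi_\varepsilon$, this has probability at most $CQ(\kappa)/\kappa$. By independence and Lemma~\ref{lem:face}(ii), the contribution is at most $C\alpha Q(\kappa)/\kappa$.

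Otherwise $A=B\setminus\{j\}$ and $a_j^\top V>x$. There are at most $J$ such sets $A$. For large $\kappa$ we have $|p_A|<x$, so each contributes at most $\alpha Q(x)$ by Lemma~\ref{lem:face}. Adding the contributions and using $Q(x)\le e^{2/\kappa}Q(\kappa)$ proves part 2. \qed

\subsection{Theorem~\ref{thm:two}}\label{app:two}

\paragraph{Outline.} We reduce to means of the form $(0,m)$, bound the rejection probability by an explicit expression, and treat $m\le\kappa$ and $m>\kappa$ separately.

\paragraph{Step 1.} Let $\rho$ be the correlation. Put $\sigma=\sqrt{1-\rho^2}$, $c=c_\J$, $q=Q(c)$ and $\Delta=\alpha-q$. The conic decomposition gives
\[
\Delta=P(Z\in N_\J(c))=w_\J\,e^{-c^2/2},\qquad w_\J=\frac{\arccos\rho}{2\pi}.
\]
The function $e^{t^2/2}Q(t)$ is decreasing and is below $0.23$ at $t=Q^{-1}(0.1)$. Hence
\begin{equation}\label{eq:qD}
q\le\Delta\quad\text{if }\rho\le0.
\end{equation}
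Let $U_1=X_2-\rho X_1$ and $U_2=X_1-\rho X_2$. The variable $U_i$ is independent of $X_i$. We have $\hat A=\{i\}$ exactly when $X_i\le0<U_i$. In that case $T=|X_i|$, and the other coordinate of $Y$ is $U_i$. Therefore
\[
R=\{T>c\}\cup\{X_1<-z,\ U_1>\kappa\}\cup\{X_2<-z,\ U_2>\kappa\}.
\]

Condition on $X_1+X_2$, which is independent of $d=X_2-X_1$. The statistic $T$ is convex and even in $d$. The last two events are of the form $\{d>d_1\}$ and $\{d<-d_1\}$. So the acceptance region in $d$ is a symmetric interval or is empty. For fixed $\mu_1+\mu_2$, $P(R)$ is thus nondecreasing in $|\mu_2-\mu_1|$. We may therefore take $\mu=(0,m)$.

\paragraph{Step 2.} Put $r=m/\sigma=|p_\J|$, $k=\kappa/\sigma$ and $s=2Q(m)\le1$. For $t\ge z$, Lemma~\ref{lem:tails}(iv) shows that the normal density satisfies $\phi(t+m)\le e^{-m^2/2-m}\phi(t)\le s\phi(t)$. Define $\beta$ by $\beta\Delta=P(\hat A=\J,\ T>c)$. Summing over the active sets gives $P(R)\le qu+\Delta v$, where
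\[
u=\Phi(r)+sQ(\rho r),\qquad v=\beta+Q(k-r)+sQ(k+\rho r).
\]
If $\rho\ge0$, Lemma~\ref{lem:tails}(iii) gives $sQ(\rho r)\le Q(r)$, so $u\le1$. We need three bounds on $\beta$:
\begin{equation}\label{eq:beta}
\beta\Delta\le2\alpha Q(r),\qquad \beta\le2Q(r)\ \text{ if }\rho\le0,\qquad \beta\le(1+s)/2 .
\end{equation}
The first two follow from Lemma~\ref{lem:face}(ii), because $\Omega^{-1}\mu\ge0$ and hence $p_\J\in N_\J$ when $\rho\le0$. For the third, write $Z=-\lambda_1a_1-\lambda_2a_2$. Given $Z\in N_\J(c)$, the pair $(\lambda_1,\lambda_2)$ is exchangeable and nonnegative, and $\lambda_1+\lambda_2>c\ge1$. Hence $e^{-m\lambda_1}+e^{-m\lambda_2}\le1+e^{-m}$. By Lemma~\ref{lem:face}(i),
\[
\beta=e^{-r^2/2}E\big[e^{-m\lambda_2}\mid Z\in N_\J(c)\big]\le\tfrac12\big(1+e^{-m^2/2-m}\big)\le\tfrac12(1+s).
\]

\paragraph{Step 3.} Let $m\le\kappa$. We claim that
\[
qu+\Delta\beta\le q+\Delta(1+s)/2.
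\]
For $\rho\ge0$ this follows from $u\le1$ and \eqref{eq:beta}. For $\rho<0$, put $b=Q(r)\le s/2$. Then $u\le(1-b)(1+s)$, so by \eqref{eq:qD} and \eqref{eq:beta},
\[
q(u-1)+\Delta\beta\le\Delta\max\{2b,\ s+b(1-s)\}\le\Delta(1+s)/2.
\]

Next, $Q$ is convex on $\R_+$, so
\[
\tfrac12(1+s)+Q(k-r)\le\tfrac12+Q(m)+Q(\kappa-m)\le1+Q(\kappa).
\]
Finally, $y=k+\rho r$ is nonnegative, and $\kappa=\sigma y-\rho m\le\sqrt{y^2+m^2}$. So $sQ(y)\le Q(\kappa)$ by Lemma~\ref{lem:tails}(iii). Together these bounds give $P(R)\le q+\Delta(1+2Q(\kappa))\le\alpha(1+2Q(\kappa))$.

\paragraph{Step 4.} Let $m>\kappa$, and put $s_0=2Q(\kappa)\in[s,1]$. If $\rho\ge0$, then $v\le\beta+u$. So
\[
P(R)\le\alpha u+\beta\Delta\le\alpha(1+2Q(r))\le\alpha(1+s_0).
\]
If $\rho<0$, then $u\le1+s_0$. Put $b=Q(r-k)$. We have $Q(k+\rho r)\le Q(k-r)=1-b$. By \eqref{eq:beta} and Lemma~\ref{lem:tails}(ii), $\beta\le4Q(k)b\le2s_0b$. Hence
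\[
v\le2s_0b+(1-b)(1+s_0)\le1+s_0,
\]
and again $P(R)\le\alpha(1+s_0)$.

\paragraph{Step 5.} At $\rho=0$ and $\mu=0$ we have $P(R)=\alpha+2\Delta Q(\kappa)$. Also $q/\Delta=4e^{c^2/2}Q(c)\to0$ as $\alpha\to0$. So $\Delta/\alpha\to1$, which proves sharpness. \qed

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Outline.} We apply the Neyman--Pearson lemma on the samples where selection matters, first for one inequality and then for $J$ disjoint events.

\paragraph{Step 1.} Let $\Omega=I_J$. Let $H_j$ be the event that $(\sum_{i\ne j}\min\{X_i,0\}^2)^{1/2}$ lies in $(c^-,c^+]$. Then $H_j$ is independent of $X_j$, and $W_j=H_j\cap\{X_j>0\}$. Under both $\mu=0$ and $\mu=\kappa e_j$,
\[
P(H_j)=\Delta:=\alpha-F_{\J\setminus\{j\}}(c^+).
\]
By Lemma~\ref{lem:det}(i), $\Delta\ge\alpha(1-C/z)$. Since $\Delta/\alpha$ is positive and continuous on $(0,0.1]$, it follows that also $\Delta\ge\alpha/C$.

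Given $H_j$, the likelihood ratio of the two means is an increasing function of $X_j$. So for every test $\psi$ that vanishes outside $H_j$, and every $s\ge0$, the Neyman--Pearson lemma and Lemma~\ref{lem:tails}(i) give
\begin{equation}\label{eq:NP}
E_{\kappa e_j}\psi\ge\Delta Q(s)\quad\Longrightarrow\quad E_0\psi\ge\Delta Q(\kappa+s)\ge\Delta e^{-2\kappa s-s^2}Q(\kappa).
\end{equation}

\paragraph{Step 2.} Let $\varphi$ be the test in the theorem. Then $E_0\varphi=\alpha+E_0[\varphi;\,T\le c^+]$. By assumption, $E_{\kappa e_j}[\varphi;\,W_j]\ge\Delta\Phi(\kappa)/2$. Apply \eqref{eq:NP} to $\varphi1_{W_1}$ with $Q(s)=\Phi(\kappa)/2$. Here $s\le CQ(\kappa)$, so $2\kappa s+s^2$ is bounded. This gives $E_0\varphi-\alpha\ge\alpha Q(\kappa)/C$.

\paragraph{Step 3.} The events $W_j'=H_j\cap\{X_j>\kappa/2\ge\max_{i\ne j}X_i\}\subseteq W_j$ are disjoint. Since $H_j$ depends only on negative parts, $P_{\kappa e_j}(X_i>\kappa/2\mid H_j)\le2Q(\kappa/2)$ for $i\ne j$. Hence
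\[
E_{\kappa e_j}[\varphi;\,W_j']\ge\Delta\big\{\Phi(\kappa)/2-(2J-1)Q(\kappa/2)\big\}\ge\Delta\big\{1/2-2JQ(\kappa/2)\big\}.
\]
For large $\kappa$, \eqref{eq:NP} therefore applies with $s\le CQ(\kappa/2)$. Summing over $j$ gives $E_0\varphi-\alpha\ge J\Delta(1-C/\kappa)Q(\kappa)$, and the second bound follows from Step 1. For bounded $\kappa$ that bound holds after enlarging $C$. \qed

\subsection{Theorem~\ref{thm:gms}}\label{app:gms}

It suffices to treat $J=2$. For larger $J$ we add independent coordinates whose means tend to infinity, which leaves the determinant unchanged. We use the notation of Appendix~\ref{app:two}, with $a_1=(1,0)$ and $a_2=(\rho,\sigma)$.

\paragraph{Part 1.} Take $\mu=(0,\kappa-z)$. Since $T\ge-X_j$ for each $j$, GMS rejects on the disjoint events $\{X_1<-z,\ X_2>\kappa\}$ and $\{X_2<-z,\ X_1>\kappa\}$. As $\rho\to-1$ we have $X_2\to\kappa-z-X_1$. The probabilities of the two events therefore tend to $\alpha$ and $Q(\kappa)$.

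\paragraph{Part 2.} Take $\mu=0$. Fix a point $Z$ with $|Z|>z$, $Z_2<0$ and $|Z_1|>|Z_2|$, so that $|Z_1|>\kappa$. For $\rho$ close to $-1$ we have $Z\in N_\J$, and hence $T=|Z|>z$. Also one of $X_1=Z_1$ and $X_2\to-Z_1$ exceeds $\kappa$. So GMS rejects. By Fatou's lemma and the inequality $\alpha\le\phi(z)/z$, the size is at least $e^{-z^2/2}/4\ge z\alpha/2$.

\paragraph{Part 3.} Take $\mu=0$ and $\rho=-z/\kappa$, so that $\det\Omega\ge\varepsilon$. On the event $\{-c\le X_1<-z,\ U_1>\kappa-z^2/\kappa\}$ we have $T=|X_1|\in(z,c]$ and $X_2>\kappa$. So GMS rejects there, although $T\le c$. This event has probability $\Delta Q(\sqrt{\kappa^2-z^2})$. The same holds for its mirror image, which is disjoint from it. By \eqref{eq:qD}, $2\Delta\ge\alpha$, which gives the first inequality. By Lemma~\ref{lem:tails}(iv),
\[
\alpha Q\big(\sqrt{\kappa^2-z^2}\big)\ge\alpha e^{z^2/2}Q(\kappa)\ge Q(\kappa)/(6z).
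\]
This is the second inequality. \qed

\subsection{Theorem~\ref{thm:reverse}}\label{app:reverse}

\paragraph{Outline.} Step 1 bounds the distortion of GMS by a compactness argument. Steps 2 and 3 give an example for CMS. In this proof constants may also depend on $\alpha$.

\paragraph{Step 1.} Let $\hat S$ be the GMS set and let $\Omega\in\Psi_\varepsilon$. Take $h$, $B_0$ and $B_1$ as in Appendix~\ref{app:upper}, and put $B_3=\{j:\mu_j\le\kappa+1\}$. If $p_A\ne0$, then \eqref{eq:face} and $v^\top p_A\ge0$ on $N_A$ give $P(\hat A=A)\le Q(|p_A|)$. So the probability that some $j$ with $\mu_j>m>0$ is active is at most $2^JQ(m)$.

Suppose that $B_3=B_0$. On $\{\hat A\subseteq B_0\subseteq\hat S\}$, rejection implies $D_0>c_0$. Hence
\[
\RP_{\GMS}\le\alpha+JQ(\kappa-h)+2^JQ(\kappa+1)=\alpha+(J+o(1))Q(\kappa).
\]

Suppose that $B_3\ne B_0$. In the same way, $\RP_{\GMS}\le P_2+CQ(\kappa/2)$, where $P_2=P(B_1\subseteq\hat S,\ T_1>c_{\hat S})$. We show that $P_2\le\alpha-h^J/C$, so that $\RP_{\GMS}\le\alpha$ for large $\kappa$. If $B_1=\emptyset$, then $P_2=0$, so assume $B_1\ne\emptyset$.

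For $S\subsetneq S'$, linear independence gives $K^0_{S'}\subsetneq K^0_S$, and so $F_S(c_{S'})<\alpha$. By continuity and compactness, the difference is at least $1/C$ on $\Psi_\varepsilon$. If $B_1\ne B_0$, the claim now follows from Lemma~\ref{lem:slack} with $(S,S',m)=(B_0,B_1,h)$.

If $B_1=B_0$, consider the event
\[
\{c_1<D_1\le c_{B_3},\ a_j^\top Z\le-1\ \forall j\in B_3\setminus B_1\}.
\]
Its probability is positive and continuous in $\Omega$, hence at least $1/C$. On this event $B_1\subseteq\hat S$ implies $B_3\subseteq\hat S$, and then $T_1\le c_{\hat S}$. So $P_2\le\alpha-1/C$. This proves the first statement.

\paragraph{Step 2.} Let $L=J-1$, $b=0.8$ and $\mu=0$. For large $\kappa$, put
\[
X_i=Z_i\quad(i\le L),\qquad X_J=\frac b\kappa\sum_{i\le L}Z_i+\sigma Z_J,\qquad \sigma^2=1-\frac{Lb^2}{\kappa^2}.
\]
As $\kappa\to\infty$, the correlation matrix tends to $I_J$ and $c_\J\to c^+$. Let $\Lambda=\sum_{i\le L}\max\{Z_i,0\}$ and $T'=T_{\{1,\dots,L\}}$.

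If $b\Lambda/\kappa+\sigma Z_J>\kappa$, the projection of $Z$ onto the first $L$ constraints also satisfies the last one. Then $T=T'$ and $Y_J>\kappa$, so $c_{\hat S}\le c^-$. Thus
\[
\RP_{\CMS}-\alpha\ge E\Big[Q\Big(\frac{\kappa-b\Lambda/\kappa}{\sigma}\Big);\ c^-<T'\le c_\J\Big].
\]
The value of $Q$ in this expectation, divided by $Q(\kappa)$, tends to $e^{b\Lambda-Lb^2/2}$. Let $N$ be the number of negative values among $Z_1,\dots,Z_L$. Given the signs, the positive parts are half-normal and independent of $T'$. By Fatou's lemma,
\[
\liminf_{\kappa\to\infty}\frac{\Ex^\varepsilon_{\CMS}(\alpha,\kappa)}{Q(\kappa)}\ge E\big[(2\Phi(b))^{L-N}e^{-Nb^2/2};\ c^-<T'\le c^+\big].
\]

\paragraph{Step 3.} We have $\ln(2\Phi(b))>0.455$ and $b^2/2=0.32$. So the integrand exceeds $e^{0.059L}$ when $N\le0.51L$. By Hoeffding's inequality, $P(N>0.51L)\le e^{-L/5000}$. Since $c^-$ and $c^+$ are the $1-\alpha$ quantiles for $L$ and $L+1$ independent moments,
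\[
P(c^-<T'\le c^+)=\frac12\sum_kP(N=k)\big\{P(\chi_{k+1}>c^+)-P(\chi_k>c^+)\big\}.
\]
By the central limit theorem, $(c^+)^2=J/2+O(\sqrt J)$. Take $k=\lfloor(c^+)^2\rfloor$. The difference in braces is at least $P((c^+)^2-1\le\chi_k^2\le(c^+)^2)\,P(\chi_1>1)$. By Stirling's formula, this quantity and $P(N=k)$ are each at least $a/\sqrt J$ for large $J$, where $a>0$ depends only on $\alpha$. So the expectation in Step 2 is at least $e^{0.059L}(a^2/(2J)-e^{-L/5000})$. This exceeds $e^{J/20}$ for large $J$. \qed

\subsection{Theorem~\ref{thm:EL}}\label{app:EL}

\paragraph{Outline.} We show that $\sqrt n\acute g$ is polynomially close to the projection $Y$, and then apply a Berry--Esseen bound. Constants may depend on $J,\alpha,\varepsilon,\delta$ and $M$. By scale invariance we take $\sigma_j=1$. We write $\Omega=\Omega_F$ and $X_n=\sqrt n\hat g$, and we regard $T$ and $Y$ as functions of $X$.

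\paragraph{Step 1.} Let $\xi_i=g_i-Eg_i$, with average $\bar\xi$, and let $\nu=\delta/8$. With probability $1-O(n^{-\nu/2})$,
\begin{equation}\label{eq:good}
\max_i|\xi_i|\le n^{1/2-\nu},\qquad \sqrt n|\bar\xi|\le n^{\nu/4},\qquad \|\hat\Sigma-\Omega\|\le n^{-\nu}.
\end{equation}
The first two bounds follow from Markov's inequality. The third also uses the inequality $E|\sum_iU_i|^r\le2\sum_iE|U_i|^r$ for independent centered variables and $1\le r\le2$ \citep{vBE}. We apply it to the entries of $\xi_i\xi_i^\top-\Omega$ with $r=1+\delta/2$. Steps 2 and 3 take place on the event \eqref{eq:good}, with $n$ large.

\paragraph{Step 2.} The weights $(1-\bar\xi^\top\hat\Sigma^{-1}(g_i-\hat g))/n$ are positive, sum to one, and give the mean $Eg_i\in\R_+^J$. So the empirical likelihood problem has a unique solution, and it is positive. Its constraints are affine. Hence there is $\lambda\in\R_+^J$ such that $\lambda_j\acute g_j=0$ for all $j$ and
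\[
p_i=\frac1{n(1-x_i)},\qquad x_i=\lambda^\top g_i .
\]
The identity $\lambda^\top\acute g=0$ gives
\[
s:=\frac1n\sum_i\frac{x_i^2}{1-x_i}=-\lambda^\top\hat g\le|\lambda||\bar\xi|.
\]
We also have $0<1-x_i\le1+|\lambda|\max_i|\xi_i|$ and $n^{-1}\sum_ix_i^2\ge\lambda^\top\hat\Sigma\lambda\ge|\lambda|^2/C$. So $|\lambda|\le C|\bar\xi|(1+|\lambda|\max_i|\xi_i|)$, and \eqref{eq:good} yields $|\lambda|\le C|\bar\xi|$.

Since $1/(1-x)=1+x+x^2/(1-x)$, we have $|\acute g-\hat g-\hat\Sigma\lambda|\le s\max_i|g_i-\hat g|$. Therefore
\[
\sqrt n\acute g=X_n+r_n+\Omega\sqrt n\lambda,\qquad |r_n|\le Cn^{-\nu/2}.
\]
Together with $\acute g\ge0$, $\lambda\ge0$ and $\lambda_j\acute g_j=0$, these are the optimality conditions for $\sqrt n\acute g=Y(X_n+r_n)$. Projections are Lipschitz, so $|\sqrt n\acute g-Y(X_n)|\le Cn^{-\nu/2}$.

\paragraph{Step 3.} The feasible statistic equals $T(X_n)(1+O(n^{-\nu}))$, and $T(X_n)\le Cn^{\nu/4}$. Also $|\kappa\hat\sigma_j-\kappa|\le Cn^{-\nu/2}$. Replacing $\Omega$ by the sample correlation matrix changes the normal law by $O(n^{-\nu})$ in total variation, and changes the statistic by a factor $1+O(n^{-\nu})$. By Lemma~\ref{lem:tails}(i), it therefore changes each $c_S$ by $O(n^{-\nu})$.

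Let $\tau=Cn^{-\nu/2}$. The feasible test thus agrees with the normal-model test applied to $X_n$, unless $X_n$ lies in the set
\[
\mathcal B=\bigcup_j\{|X_j-\kappa|\le\tau\}\ \cup\ \bigcup_j\{|Y_j-\kappa|\le\tau\}\ \cup\ \bigcup_{S\ne\emptyset}\{|T-c_S|\le\tau\}.
\]

\paragraph{Step 4.} In the normal model, on $\{\hat A=A\}$ each $Y_j$ is either zero or equal to a normal variable with variance at least $1/C$. By \eqref{eq:face} and Lemma~\ref{lem:face}(i), $T$ has a bounded density on $(0,\infty)$. Since $\kappa\ge1$, the set $\mathcal B$ has normal probability $O(\tau)$.

The sets $\{\hat A=A\}$, $\{T\le t\}$ and $\{T<t\}$ are convex, and $Y$ is linear on each $\{\hat A=A\}$. So $\mathcal B$ and the rejection regions are Boolean combinations of boundedly many convex sets. Their indicators are then linear combinations of boundedly many indicators of convex sets, with bounded coefficients.

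For i.i.d.\ centered vectors with identity covariance and bounded moments of order $2+\delta\le3$, the normal approximation to the normalized sum has error $O(n^{-\delta/2})$ uniformly over convex Borel sets \citep[Section 18]{BR}. The total error is thus $O(n^{-\nu/2})=O(n^{-\delta/16})$.

Finally, $\mathcal F$ contains $N(\mu/\sqrt n,\Omega)$ for all $\mu\in\R^J_+$ and $\Omega\in\Psi_\varepsilon$. So the size of the feasible test is $\alpha+\Ex^\varepsilon(\alpha,\kappa_n)+O(n^{-\delta/16})$. If $\kappa_n^2=o(\ln n)$, Theorem~\ref{thm:lower} gives $\Ex^\varepsilon(\alpha,\kappa_n)\ge\alpha Q(\kappa_n)/C=n^{-o(1)}$, and the second statement follows. \qed

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item[(i)] Let $F$ be a nonzero nonnegative combination of the tail functions of $\chi_1,\dots,\chi_J$. For $1\le s\le t$,
\[
e^{-(t^2-s^2)}\le F(t)/F(s)\le e^{-(t^2-s^2)/C}.
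\]
\item[(ii)] For $s,t\ge0$, $P(\chi_k>s+t)\le P(\chi_k>s)P(\chi_k>t)$. In particular, $Q(s+t)\le2Q(s)Q(t)$.
\item[(iii)] For $s,t\ge0$, $2Q(s)Q(t)\le Q(\sqrt{s^2+t^2})$.
\item[(iv)] On $\R_+$, the function $e^{t^2/2}Q(t)$ is decreasing and is at least $e^{-t}/2$. For $t\ge1$ it is at least $1/(6t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_k$ be the density of $\chi_k$. A change of variables gives
\begin{equation}\label{eq:mills}
\frac{t\,P(\chi_k>t)}{f_k(t)}=\int_0^\infty(1+u/t^2)^{k-1}e^{-u-u^2/(2t^2)}\,du .
\end{equation}
For $t\ge1$ and $1\le k\le J$, the integral lies in $[1/2,C]$. So $t/C\le-F'(t)/F(t)\le2t$, and (i) follows by integration. The density $f_k$ is log-concave. Its tail is therefore log-concave and equals one at zero, which gives (ii).

For $k=1$, the integral in \eqref{eq:mills} increases with $t$. So $x\mapsto2Q(\sqrt x)$ is log-convex and equals one at zero, which gives (iii). For (iv), use $2e^{t^2/2}Q(t)=Ee^{-t\chi_1}$ and Jensen's inequality. The last claim follows from \eqref{eq:mills} with $k=1$.
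\end{proof}

The next lemma is a quantitative bound for translated cones, in the spirit of \citet{CS}.

\begin{lemma}\label{lem:face}
Let $A\ne\emptyset$ and $t>0$.
\begin{enumerate}
\item[(i)] $P(Z^A\in N_A(t))=w_AP(\chi_{|A|}>t)\le F_A(t)$. For every measurable $H\subseteq N_A$,
\[
P(Z^A-p_A\in H)=e^{-|p_A|^2/2}E\big[e^{-p_A^\top Z^A};\,Z^A\in H\big]\le e^{-|p_A|^2/2}P(Z^A\in H).
\]
\item[(ii)] $P(Z^A-p_A\in N_A(t))\le2Q(|p_A|)F_A(t)$. If $p_A\in N_A$, then $F_A(t)$ can be replaced by $P(Z^A\in N_A(t))$.
\item[(iii)] For a unit vector $b$ and $x>0$, the quantity $2Q(|p_A|)\,P(b^\top(p_A+Z^\perp)\ge x)$ is at most $2Q(x)$. It is at most $Q(x)$ if $|p_A|<x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $Z^A\in N_A$, then $D_A=|Z^A|$, which gives the first statement. The second follows from the form of the normal density and from $v^\top p_A\ge0$ on $N_A$.

(ii) By (i) we may assume $p_A\ne0$. Let $u=p_A/|p_A|$ and $H=N_A(t)+\R_+u$. Take $v\in N_A(t)$, $s\ge0$ and $y\in K_A^0$. Since $v^\top u\ge0$ and $v^\top y\le0$,
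\[
|v+su-y|\ge v^\top(v+su-y)/|v|\ge|v|>t .
\]
Hence $P(Z^A\in H)\le F_A(t)$. If $p_A\in N_A$, then $H=N_A(t)$.

Each line parallel to $u$ that meets $H$ does so in a half-line whose endpoint has $u$-coordinate $r\ge0$. Translation by $p_A$ changes the normal measure of this half-line from $Q(r)$ to $Q(r+|p_A|)\le2Q(|p_A|)Q(r)$. Integrating over the lines gives $P(Z^A-p_A\in H)\le2Q(|p_A|)P(Z^A\in H)$. Since $N_A(t)\subseteq H$, both claims follow.

(iii) The claim is immediate if $|p_A|\ge x$. Otherwise write $b^\top Z^\perp=|b^\perp|\xi$, where $b^\perp$ is the component of $b$ orthogonal to the span and $\xi$ is standard normal. By the Cauchy--Schwarz inequality,
\[
b^\top(p_A+Z^\perp)\le\big(|p_A|^2+\max\{\xi,0\}^2\big)^{1/2}.
\]
So the probability is at most $Q(\sqrt{x^2-|p_A|^2})$, and Lemma~\ref{lem:tails}(iii) applies.
\end{proof}

The following lemma supplies the offsetting in Theorem~\ref{thm:upper}. It says that a slack of $m$ removes a fixed fraction of whatever a group of inequalities adds to the tail probability. The fraction depends neither on $\Omega$ nor on the point at which the tail is evaluated.

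\begin{lemma}\label{lem:slack}
Let $S\subseteq S'\subseteq\J$, and suppose that $\mu_j\ge m>0$ for all $j\in S'\setminus S$. Then for every $t>0$,
\begin{align*}
P(D_S\le t<T_{S'})&\le P(\chi_J>m)\big(F_{S'}(t)-F_S(t)\big),\\
P(T_{S'}>t)&\le F_{S'}(t)-P(\chi_J\le m)\big(F_{S'}(t)-F_S(t)\big).
\end{align*}
\end{lemma}
\begin{proof}
The second inequality follows from the first by adding $F_S(t)$. Write $Z=ru+v$, where $ru$ is the projection of $Z$ onto $K_S^0$, $r\ge0$ and $|u|=1$. Then $D_S=|v|$. If $r=0$, then $T_{S'}\le D_{S'}\le|v|$, so such samples contribute to neither side of the first inequality.

Otherwise, condition on the active set of this projection, on $u$, and on $v$ with $|v|\le t$. By the conic decomposition, $r$ is then distributed as $\chi_k$ for some $1\le k\le J$.

For $y\ge0$, let $\psi(y)$ be the distance from $yu+v$ to $K^0_{S'}$. The function $\psi$ is convex. It is at least the distance from $yu+v$ to $K_S^0$, which is $|v|$, and $\psi(0)\le|v|$. So $\psi$ is nondecreasing with $\psi(0)\le t$. Hence there is $r_0\in[0,\infty]$ such that $\psi(y)>t$ exactly when $y>r_0$. In particular, $D_{S'}>t$ exactly when $r>r_0$.

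Let $s=\min\{r,m\}$. We have $a_j^\top(su)\ge0$ for $j\in S$, and $a_j^\top(su)\ge-m\ge-\mu_j$ for $j\in S'\setminus S$. So $K^0_{S'}+su\subseteq K_{S'}$, and therefore $T_{S'}\le\psi(r-s)$. Thus $T_{S'}>t$ implies $r>r_0+m$. By Lemma~\ref{lem:tails}(ii), the conditional probability of this event is at most $P(\chi_J>m)P(\chi_k>r_0)$. Integrating gives
\[
P(D_S\le t<T_{S'})\le P(\chi_J>m)\,P(D_S\le t<D_{S'}),
\]
which is the first inequality.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\Omega\in\Psi_\varepsilon$ with $\varepsilon\in(0,1)$, and let $A\ne\emptyset$.
\begin{enumerate}
\item[(i)] If $A\subsetneq S$, then $F_A(c_S)\le C\alpha/z$.
\item[(ii)] If $\max_{j\in A}\mu_j>1$, then $P(Z^A-p_A\in N_A(c_A))\le C\alpha\,Q(|p_A|)/z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonempty $S$, the probability $w_S$ is positive and continuous on the compact set $\Psi_\varepsilon$. So Lemma~\ref{lem:face}(i) gives $P(\chi_{|S|}>c_S)\le C\alpha$.

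(i) We have $f_{k+1}(t)=tf_k(t)/E\chi_k$, and hence $P(\chi_k>t)\le\sqrt J\,P(\chi_{k+1}>t)/t$. Since $c_S\ge z$, it follows that $F_A(c_S)\le P(\chi_{|S|-1}>c_S)\le C\alpha/z$.

(ii) Let $j$ maximize $\mu_j$ over $A$. Then $1<\mu_j\le|p_A|\le C\mu_j$. The direction $u=Z^A/|Z^A|$ is uniform on a sphere and independent of $|Z^A|$. Write $u=-\sum_{i\in A}\lambda_i(u)a_i$. The linear functional $\lambda_j$ has norm at least one, because $\lambda_j(-a_j)=1$. So $P(|\lambda_j(u)|\le y)\le Cy$ for all $y>0$, and $Ee^{-s|\lambda_j(u)|}\le C/s$ for all $s>0$.

On $\{Z^A\in N_A(c_A)\}$ we have $p_A^\top Z^A\ge z\mu_j|\lambda_j(u)|$. By Lemma~\ref{lem:face}(i), the probability in (ii) is at most
\[
e^{-|p_A|^2/2}\,\frac{C}{z\mu_j}\,P(\chi_{|A|}>c_A)\le\frac{C\alpha}{z}\cdot\frac{e^{-|p_A|^2/2}}{|p_A|}.
\]
Lemma~\ref{lem:tails}(iv) completes the proof.
\end{proof}

\end{document}
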